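\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\Out}{\mathit{out}}
\newcommand{\Down}{\mathit{down}}
\newcommand{\Loop}{\mathit{loop}}
\newcommand{\xin}{x^{\mathrm{init}}}
\newcommand{\head}[1]{\medskip\noindent{\sf #1}:}

\title{Tight Size Bounds for Synthesis from\\ Recursive-Components Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In component-based synthesis, a system that meets a specification is
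assembled from a given library. Lustig and Vardi solved this problem for
components that call one another and return values. If the forbidden
computations are given by a nested-word B\"uchi automaton with $n$ states,
and components have $r$ return values, their algorithm builds an alternating
tree automaton with $2n^2r+2n$ states and tests its complement for emptiness.

Here we determine how far this solution can be improved. The smallest correct
composition has, in the worst case, $3^{(1+o(1))n^2r}$ elements, as $n$ grows
and uniformly in $r$. The same estimate holds for the least stack bound, when
a bounded stack is possible. Every alternating parity tree automaton that can
replace theirs needs $(\log_2 3)(n-2)^2r$ states in the worst case, so their
construction is asymptotically within a factor $1.27$ of optimal. For each
fixed number of call states, at least two, realizability takes deterministic
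time $2^{\Theta(n^2r)}$ up to polynomial factors, and the lower bound is
unconditional. The quadratic exponent in the size is due to nesting: for
ordinary B\"uchi automata the worst-case size is $n^{\Theta(nr)}$.
\end{abstract}

\section{Introduction}

A programmer who works with a library writes little more than the connections
between existing procedures. It is natural to ask that these connections be
computed from a specification. Whether this is useful depends on the time
needed to find them, and also on the system that results: how many instances
of library procedures it contains, and how deep its call stack grows. A better
algorithm may reduce the first cost, but no algorithm can output a system
smaller than the smallest correct one.

Lustig and Vardi studied synthesis from libraries of transducers, first with
``goto'' control flow \cite{LV09} and then with ``call and return'' control
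flow \cite{LV11}. In the latter setting the specification is a formula of
nested-words temporal logic (NWTL) \cite{AABEIL08}, and its negation is
translated into a nested-word B\"uchi automaton (NWBA). Their main
construction turns an NWBA with $n$ states, and a library with $r$ return
values, into an alternating B\"uchi tree automaton that recognizes the
incorrect compositions. It has $2n^2r+2n$ states. Applying the general theory
of alternating automata \cite{MS95} to its complement gives compositions with
$2^{O(n^2r\log(nr))}$ elements. They also describe a variant of the algorithm
that finds a composition with a bounded stack and outputs the bound.

The lower bound of \cite{LV11} is 2EXPTIME-hardness. It is inherited from the
``goto'' model, in which no call ever returns, and so it says nothing about
the term $n^2r$, which comes entirely from returns. Related work also gives
lower bounds at the level of complexity classes. De Crescenzo and La Torre
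\cite{DL16} prove EXPTIME-completeness, for automata specifications, of a more
general problem that combines library synthesis with the modular games of
\cite{ALM03}. De Crescenzo, La Torre and Velner \cite{DLV14} classify modular
games with visibly pushdown winning conditions. It is also known that
determinizing automata on finite nested words costs $2^{\Theta(n^2)}$ states
\cite{AM09}, even with two stack symbols \cite{Mar24}. A large deterministic
automaton, however, does not force a large composition. To our knowledge, it
was not known whether synthesis has to pay for the square, or for its product
with $r$.

We show that it has to pay for both, and we find the base of the exponential.
Throughout, the automaton has $n\ge3$ states and describes the
\emph{forbidden} computations. The worst case is taken over all instances with
$r\ge1$ return values that have a solution of the required kind.
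\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
least possible & lower bound & upper bound\\
\hline
number of elements, NWBA & $3^{(n-2)^2r}$ & $3^{n^2r}\cdot2^{O(n\log n)}$\\
stack bound, NWBA & $3^{(n-2)^2r}$ & $3^{n^2r}\cdot2^{n+r}$\\
number of elements, word automata & $(n-1)^{(n-2)r}$ &
  $(2n+1)^{nr}\cdot2^{O(n\log n)}$\\
\hline
\end{tabular}
\end{center}
These lower bounds use deterministic automata over a fixed alphabet with at
most three hierarchical symbols, and libraries of polynomial size with one
call state per component. Two hierarchical symbols already force size
$2^{\Omega(n^2r)}$. It follows from the first bound that the tree automaton of
\cite{LV11} cannot be replaced by one with fewer than $(\log_23)(n-2)^2r$
states. With two call states, the same construction shows that deciding
realizability requires deterministic time $2^{\Omega(n^2r)}$. We match this
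exponent, up to a constant factor, for every fixed number of call states.

The idea is to use the obligations of a called component as a memory. For each
triple of an entry state, an exit state and a return value, the callers may
forbid the triple, permit it provided that no accepting state is visited, or
permit it freely. We show that components can test and overwrite these ternary
digits individually. A chain of calls can then be forced to count through all
their values.

Several ingredients come from earlier work. Three-valued summaries are
classical for B\"uchi automata \cite{SVW87} and for recursive state machines
\cite{ABEGRY05}, and they underlie \cite{LV11}. Guessing assumptions on called
modules, as our upper bounds do, is used for modular games in \cite{DLV14}.
Fixing an automaton that can make any state change on request is the
full-automaton technique of \cite{Yan08}. Time lower bounds are derived from
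the hierarchy theorem in, for example, \cite{AIK84} and \cite{BM26}. The latter
work, on pushdown reachability, also stores data in the entry--exit pairs of
procedures.

\section{Preliminaries}

We write $[m]=\{1,\ldots,m\}$, and we compare functions pointwise.

\head{Nested words and NWBA}
In a nested word each position is a call, a return, or internal. Calls and
returns are matched like parentheses, and an unmatched call is \emph{pending}.
Our words have no unmatched returns. An NWBA $\A$ \cite{AABEIL08} has a set
$Q$ of states, with initial states $Q_0$ and accepting states $Q_f$, and a set
$P$ of hierarchical symbols, with final symbols $P_f$. It makes one transition
per letter. At a call the transition pushes a hierarchical symbol, and at the
matching return the transition pops that symbol and may depend on it. A run
from $Q_0$ is accepting if all its pending calls push symbols in $P_f$, and it
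ends in $Q_f$ (on a finite word) or enters $Q_f$ infinitely often (on an
infinite word).

The automaton is \emph{deterministic} if it has one initial state and at most
one transition is applicable at any time. It is a \emph{word automaton} if
$P=P_f$ is a singleton. Ordinary B\"uchi automata, such as those obtained from
LTL, are word automata.

\head{Tree automata, games and machines}
We use the following known facts.
\begin{compactenum}[(F1)]
\item For an alternating parity tree automaton, and in particular a B\"uchi or
co-B\"uchi one, the set of states from which a tree is accepted is determined
by the root label and the corresponding sets for the immediate subtrees. This
holds because acceptance of a path does not depend on a finite prefix.
\item The complement of a nondeterministic B\"uchi automaton on ordinary
$\omega$-words with $m\ge2$ states is recognized by a deterministic parity
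automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities, each of whose
transitions can be computed in polynomial time \cite{Pit07}.
\item The winner of a parity game has a positional winning strategy
\cite{EJ91}. With $V$ vertices and $O(\log V)$ priorities, the winner and such
a strategy can be found in time polynomial in $V$ \cite{CJKLS17,JL17}.
\item Some language is decidable by a deterministic multitape Turing machine
in time $O(4^m)$ but not in time $O(3^m)$, where $m$ is the input length
\cite{HS66}. Every language decidable in time $2^{O(m)}$ is accepted by an
alternating Turing machine in space $O(m)$ \cite{CKS81}.
\end{compactenum}

\section{The computational model}

\head{Recursive components and their composition}
We use the model of \cite{LV11}, writing $d\ge1$ and $r\ge1$ for its parameters
$n_C$ and $n_R$. A \emph{component} is a finite transducer with transition
function $\delta:S\times\Sigma_I\to S$ and output function $L:S\to\Sigma_O$.
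It has an initial state $s_0$, call states $s_C^1,\ldots,s_C^d$, return states
$s_R^1,\ldots,s_R^r$ and re-entry states $s_e^1,\ldots,s_e^r$, all distinct. A
\emph{library} $\Lib$ is a finite set of components. A \emph{composition} is a
finite set of \emph{elements}, one of them initial. Each element consists of a
component and, for each $j\in[d]$, the element that is called from $s_C^j$.

A computation starts in state $s_0$ of the initial element. A step from $s$ on
input $a$ produces the letter $(a,L(s))$ and leads to $\delta(s,a)$. If this is
$s_C^j$, the step is a call position, and the next step is taken from the
initial state of the $j$-th callee. If it is $s_R^k$, the component
\emph{returns $k$}. The next step is then taken from the state $s_e^k$ of the
caller, and is the matching return position. If there is no caller, the
computation ends. Thus hierarchical symbols are pushed and popped in the
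caller, as they are in the construction of \cite{LV11}. No transition leads
from a re-entry state directly to a call state, so no position is both a call
and a return.

\head{Composition trees}
Unfolding a composition gives a \emph{composition tree} $\tau:[d]^*\to\Lib$
with the same computations, in which a call moves to a child and a return
moves to the parent. Computations are defined in this way for arbitrary
$\Lib$-labeled trees. We write $\tau_v$ for the subtree at $v$. A node is
\emph{visited} if some computation gives it control. The \emph{stack depth} is
the supremum of the number of visited nodes on a branch, and the stack is
\emph{bounded} if this is finite. A tree with a bounded stack has finitely
many visited nodes, and these form a composition with the same computations.

A tree or a composition \emph{avoids} $\A$ if $\A$ accepts none of its
computations. The \emph{realizability problem} asks, given $\Lib$ and $\A$,
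whether some composition avoids $\A$. For a formula $\varphi$, one takes for
$\A$ an automaton for $\neg\varphi$.

\head{Summaries}
The \emph{summary} of a tree $\tau$ is a function
$\sigma_\tau:Q\times Q\times[r]\to\{0,1,2\}$. Consider the runs of $\A$ from
$q$ to $q'$ on computations of $\tau$ that end with the root returning $k$. We
set $\sigma_\tau(q,q',k)=0$ if there is no such run, $2$ if one of them has a
transition into $Q_f$, and $1$ otherwise.

\section{Recursive-library-components lower bounds}

All our lower bounds come from one construction, which compiles a simple kind
of program into a library. We first state what the construction achieves and
derive the bounds from it.

\head{Programs}
Let $T$ be a finite set of \emph{cells} and let $t\ge1$. A \emph{vector} is a
map $x:T\to\{0,\ldots,t\}$, and a \emph{write} is a partial map $w$ of the same
type. The vector $x[w]$ agrees with $w$ where $w$ is defined and with $x$
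elsewhere. An \emph{instruction} $(g;w_1,\ldots,w_e)$ consists of a vector
$g$, its \emph{guard}, and $e\in\{0,1,2\}$ writes. A \emph{program} is a finite
set of instructions together with an initial vector $x_0$.

An \emph{instruction tree} is a finite tree labeled by instructions, in which a
node with $e$ writes has $e$ children. A tree with root $(g;w_1,\ldots,w_e)$ is
a \emph{derivation from $x$} if $g\le x$ and, for every $j\in[e]$, its $j$-th
subtree is a derivation from $x[w_j]$. A derivation \emph{of a program} is a
derivation from $x_0$ that uses the program's instructions. Its \emph{height}
is the largest number of nodes on a branch.

Fix $n\ge3$ and $r\ge1$, and put $h=n-2$ and $H=\{0,\ldots,h-1\}$. In a
\emph{nested program}, $T=H\times H\times[r]$ and $t=2$. \emph{Row $i$} of a
write $w$ is the partial map $(i',k)\mapsto w(i,i',k)$. An instruction has
\emph{width} at most $c$ if there is a coloring $\chi:[e]\times H\to[c]$ such
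that:
\begin{compactenum}
\item if $\chi(j,i)=\chi(j',i')$, then row $i$ of $w_j$ equals row $i'$ of
$w_{j'}$; and
\item if row $i$ of $w_j$ contains the value $1$, then no other pair has the
color $\chi(j,i)$.
\end{compactenum}
The program has width at most $c$ if this holds for all its instructions and
for the instruction $(0;x_0)$. In a \emph{word program}, $T=H\times[r]$, $t=h$,
and every instruction has at most one write.

\begin{theorem}\label{thm:main}
For all $n\ge3$ and $c\ge1$ there is a deterministic NWBA $\U_{n,c}$, with $n$
states, $c$ hierarchical symbols, all final, and an alphabet that depends only
on $c$, such that the following holds. Let $\Pi$ be a nested program of width
at most $c$, or let $\Pi$ be a word program and $c=1$. In time polynomial in
$n$, $r$, $c$ and the size of $\Pi$, one can construct a library with $r$
return values, consisting of a component $\Start$ and one component per
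instruction, such that a composition tree avoids $\U_{n,c}$ iff its visited
nodes form a root labeled $\Start$ followed by a derivation of $\Pi$. The
library has $d=1$ if no instruction has two writes, and $d=2$ otherwise.
\end{theorem}

The construction will also show that every derivation occurs in this way. So
the instance is realizable iff $\Pi$ has a derivation, and every solution has
a bounded stack. No element of a solution can occur twice on a branch of
visited nodes, since there would then be infinitely many visited nodes. Hence
\emph{both the number of elements and the stack depth of every solution exceed
the least height of a derivation}.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $r\ge1$. For each of the following pairs $(\A,M)$ there is a
library, with one call state, $r$ return values and size polynomial in $n$ and
$r$, over which some composition with a bounded stack avoids $\A$, and every
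composition that avoids $\A$ has more than $M$ elements and stack depth more
than $M$.
\begin{compactenum}
\item $\A=\U_{n,3}$ and $M=3^{(n-2)^2r}$.
\item $\A=\U_{n,2}$ and $M=3^{(n-2)\lfloor(n-2)r/2\rfloor}$.
\item $\A$ is the word automaton $\U_{n,1}$ and $M=(n-1)^{(n-2)r}$.
\end{compactenum}
\end{theorem}

\begin{proof}
For the first and third items we use a counter. Number the cells
$1,\ldots,N$, and let $x_0=0$. For $m\in[N]$ and $0\le b<t$ there is an
instruction with one write. Its guard is $t$ on the cells below $m$, is $b$ on
cell $m$, and is $0$ elsewhere. It writes $0$ to the cells below $m$ and $b+1$
to cell $m$. One further instruction has the constant guard $t$ and no write.

Read $x$ as the number $\sum_m x(m)(t+1)^{m-1}$. When the instruction for $m$
and $b$ is enabled, it changes this number by
\[1-(x(m)-b)(t+1)^{m-1}\le1 .\]
A derivation can end only at the number $(t+1)^N-1$, so its height is at least
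$(t+1)^N$. Ordinary counting gives a derivation. As a word program the counter
has $N=hr$ and $t+1=n-1$, which proves the third item. As a nested program it
has $N=h^2r$ and $t+1=3$. If the cells are numbered row by row, a write
consists of rows that are constantly $0$, the row of cell $m$, and empty rows.
So the width is at most $3$, which proves the first item.

For the second item we use the Tower of Hanoi with three pegs in a line. Form
$\lfloor hr/2\rfloor$ disjoint pairs of cells in each row, in the same way in
all rows, and leave a remaining cell at $0$. A pair stores a digit
$a\in\{0,1,2\}$ as $(a,2-a)$. These three codes are incomparable, so a guard
can test digits exactly. Order the $K=h\lfloor hr/2\rfloor$ digits, and start
with all digits $0$. A digit may move between $0$ and $1$ if all lower digits
are $2$, and between $1$ and $2$ if all lower digits are $0$. The program may
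stop when all digits are $2$. Each move writes in a single row, and the rows
of $x_0$ are equal and contain no $1$. So the width is at most $2$.

By induction, turning the lowest $m$ digits from all $0$ to all $2$, or back,
takes $3^m-1$ moves of these digits and no fewer. Indeed, digit $m$ must move
from $0$ to $1$ and later from $1$ to $2$. The lower digits must therefore be
all $0$, all $2$, all $0$ and all $2$, in this order. This requires
$3(3^{m-1}-1)+2$ moves, and that many suffice. The other direction follows
because moves are reversible. Thus the least height is $3^K$.
\end{proof}

\begin{theorem}\label{thm:abt}
Let $n\ge3$ and $r\ge1$, and take the library of
Theorem~\ref{thm:lower}(1). Every alternating parity tree automaton that
recognizes the composition trees with a computation accepted by $\U_{n,3}$, or
the complement of this set, has at least $(\log_23)(n-2)^2r$ states.
\end{theorem}

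\begin{proof}
Since $d=1$, composition trees are $\omega$-words. Take one that avoids
$\U_{n,3}$, of the form $\Start\,I_1\cdots I_m\,u$, where $I_1\cdots I_m$ is a
shortest derivation. Then $m\ge3^{(n-2)^2r}$. Let $X_i$ be the set of states
from which the suffix $I_i\cdots I_m\,u$ is accepted. Suppose that $X_i=X_j$
with $i<j$. By (F1), deleting $I_i\cdots I_{j-1}$ does not change acceptance
of the whole word, so the new word also avoids $\U_{n,3}$. As $I_m$ has no
write, Theorem~\ref{thm:main} gives a shorter derivation, a contradiction.
Hence the $m$ sets are distinct, and there are at least $\log_2m$ states.
\end{proof}

\begin{theorem}\label{thm:time}
There is an $\varepsilon>0$ such that no deterministic Turing machine decides
realizability in time $2^{\varepsilon n^2r}$ times a polynomial in the input
size. This holds for two call states and the automata $\U_{n,9}$. It remains
true, with the same $\varepsilon$, if $r\ge1$ is fixed or if $n\ge3$ is fixed,
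and also if a bounded stack is required.
\end{theorem}

\begin{proof}
Take the language of (F4) and an alternating machine for it. We may assume
that the machine has a single tape with positions $0,\ldots,m+1$, starts at
position $0$, moves its head at every step, and has two moves in every
non-halting configuration. Let $\Gamma$ consist of the tape symbols, the pairs
of a state and a tape symbol, and a new symbol $\kw{load}$. Put $b=|\Gamma|$.
Choose $n$ and $r$ with
\[b(m+2)\le h^2r\le4b(m+2).\]
For large $m$ this is possible even when one of $n,r$ is fixed, because
increasing $h$ or $r$ by one multiplies $h^2r$ by at most $4$.

We build a nested program with a cell for each pair $(p,\gamma)$ of a position
and a symbol. The cell has value $2$ if position $p$ holds $\gamma$, and $0$
otherwise. In $x_0$ only the cell $(m+1,\kw{load})$ is nonzero. For each $p$,
one instruction tests for $\kw{load}$ at $p$, replaces it by the content of
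position $p$ in the initial configuration, and, if $p>0$, puts $\kw{load}$ at
$p-1$. The head thus appears exactly when loading is complete.

The guard of every other instruction tests the contents of a head position and
its neighbors. A move changes two positions, and so is a write to four cells.
An existential state has one instruction per move, and a universal state has
one instruction with both writes. An accepting state has an instruction with
no write, and a rejecting state has none. After loading, derivations are
exactly the accepting computation trees. An instruction has at most eight
nonempty rows in all, $x_0$ has at most two distinct rows, and the value $1$
is never written. So the width is at most $9$.

Theorem~\ref{thm:main} now gives a polynomial-time reduction to realizability,
with or without a bounded stack. Since $n\le3h$, we have $n^2r\le36b(m+2)$.
For $\varepsilon=1/(36b)$, an algorithm as in the statement would decide the
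language in time $2^m m^{O(1)}=O(3^m)$, contrary to (F4).
\end{proof}

It remains to prove Theorem~\ref{thm:main}. Intuitively, the vector at a node
is the largest summary that its callers tolerate. A component tests its guard
by exhibiting the behaviors that the guard lists. It leaves a cell unchanged
by passing the corresponding return on to its own caller. It overwrites a cell
by intercepting that return and deciding for itself whether it is harmful.

\head{The automaton $\U_{n,c}$}
The states are $0,\ldots,h$ and $\star$. The initial state is $h$, and $\star$
is the only accepting state. The hierarchical symbols are the colors
$1,\ldots,c$. The input alphabet is $[\max(c,2)]$, and we say that input $a$
\emph{announces} the color $\min(a,c)$. Each output letter acts on the states
as a partial function:
\begin{compactitem}
\item $\kw{nop}$ and the colors $1,\ldots,c$ act as the identity;
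\item $\kw{inc}$ maps $i$ to $i+1$ modulo $h+1$, and is undefined on $\star$;
\item $\kw{zero}$ fixes $0$, and is undefined elsewhere;
\item $\kw{swap}$ exchanges $0$ and $\star$, and is undefined elsewhere;
\item $\kw{stop}$ is undefined everywhere.
\end{compactitem}
At each position the automaton applies the function of the output letter. At a
call it pushes that letter if it is a color, and pushes $1$ otherwise. At a
return it also requires that the input announce the popped color. When no
transition applies, the run dies.

Let $u(i)=\kw{inc}^{h+1-i}\,\kw{zero}$ and $v(i)=\kw{inc}^i$ for $0\le i\le h$,
and let $u(\star)=\kw{swap}\,\kw{zero}$ and $v(\star)=\kw{swap}$. We write
$q\to q'$ for the word $u(q)v(q')$. This word can be read only from $q$, it
leads to $q'$, and it enters $\star$ only if $q'=\star$. We write
$q\Rightarrow q'$ for $q\to\star$ followed by $\star\to q'$.

\head{The components}
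We describe a component by \emph{rules} of the form
``source: word; action''. A source is either $\kw{in}$, which is reached from
the initial state, or a pair $(k,a)$, which is reached from $s_e^k$ on an input
that announces $a$. The initial and re-entry states output $\kw{nop}$. At a
source, the inputs select one of its rules through a finite decision tree whose
states output $\kw{nop}$. The component then outputs the word of the rule,
ignoring its inputs, and performs the action:
\begin{compactitem}
\item $\kw{call}(j,a)$ outputs the color $a$ on a step into $s_C^j$;
\item $\kw{return}(k)$ outputs $\kw{nop}$ on a step into $s_R^k$;
\item $\kw{idle}$ outputs $\kw{nop}$ forever.
\end{compactitem}
A source without rules outputs $\kw{stop}$ forever. The inputs can select any
rule, but the run survives only if the word of that rule begins at the current
state.

Every instruction $(g;w_1,\ldots,w_e)$ has the following rules, where $\chi$ is
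constantly $1$ for word programs:
\begin{align*}
&\text{(pass)} && \kw{in}:\ i\to i;\ \kw{call}(j,\chi(j,i))
   && j\in[e],\ i\in H,\\
&\text{(descend)} && \kw{in}:\ \star\to\star;\ \kw{call}(j,1) && j\in[e],\\
&\text{(not root)} && \kw{in}:\ h\to\star;\ \kw{idle}.
\end{align*}
In a nested program we add, for all cells $y=(i,i',k)$ and all $j\in[e]$, with
$a=\chi(j,i)$:
\begin{align*}
&\text{(keep)} && (k,a):\ i'\to i';\ \kw{return}(k)
   && \text{if $w_j(y)$ is undefined},\\
&\text{(forbid)} && (k,a):\ i'\to\star;\ \kw{idle} && \text{if } w_j(y)=0,\\
&\text{(repeat)} && (k,a):\ i'\to i;\ \kw{call}(j,a) && \text{if } w_j(y)=1.
\end{align*}
There is no rule for $w_j(y)=2$. For every cell $y=(i,i',k)$ we also add the
\emph{guard rule} $\kw{in}:i\to i';\kw{return}(k)$ if $g(y)=1$, and
$\kw{in}:i\Rightarrow i';\kw{return}(k)$ if $g(y)=2$.

In a word program, the guard rules are $\kw{in}:i\to i';\kw{return}(k)$ for all
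cells $y=(i',k)$ and all $i<g(y)$. If $e=1$, we add for each cell $y=(i',k)$:
\begin{align*}
&\text{(keep)} && (k,1):\ i'\to i';\ \kw{return}(k)
   && \text{if $w_1(y)$ is undefined},\\
&\text{(repeat)} && (k,1):\ i'\Rightarrow b;\ \kw{call}(1,1)
   && \text{if } w_1(y)=b<h.
\end{align*}

Finally, $\Start$ has the (forbid) and (repeat) rules of the instruction
$(0;x_0)$. With $\chi$ the coloring of that instruction, its rules at the
source $\kw{in}$ are
\[
h\to i;\ \kw{call}(1,\chi(1,i))\quad(i\in H),\qquad
h\to\star;\ \kw{call}(1,1),\qquad
\star\to\star;\ \kw{idle}.
\]
A coloring with the fewest colors is found by grouping the equal rows that
contain no $1$. So the library can be built in polynomial time.

\head{Correctness}
Let $\theta$ be an instruction tree with root $(g;w_1,\ldots,w_e)$ and subtrees
$\theta_j$. Its \emph{demand} is the vector
\[
D_\theta(y)=\max\bigl(\{g(y)\}\cup
  \{D_{\theta_j}(y): w_j(y)\text{ is undefined}\}\bigr).
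\]
We call $\theta$ \emph{consistent} if every $\theta_j$ is consistent and
$D_{\theta_j}(y)\le w_j(y)$ whenever $w_j(y)$ is defined.

\begin{observation}\label{obs:demand}
$\theta$ is a derivation from $x$ iff $\theta$ is consistent and
$D_\theta\le x$.
\end{observation}

\begin{proof}
We have $D_{\theta_j}\le x[w_j]$ iff $D_{\theta_j}\le w_j$ on the domain of
$w_j$ and $D_{\theta_j}\le x$ outside it. The statement follows by induction on
$\theta$.
\end{proof}

An instruction with $e$ writes can call exactly its first $e$ children, and
$\Start$ can call exactly its first child. We may therefore regard $\theta$ as
the visited part of a composition tree. Call a run \emph{bad} if it enters
$\star$ infinitely often. All hierarchical symbols are final, so an infinite
run from the initial state is accepting iff it is bad.

\begin{claim}\label{clm:compile}
If $\theta$ is inconsistent, there is a bad run on a computation of $\theta$
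from some state in $H$. If $\theta$ is consistent, there is no such run, every
run from $H$ on which the root returns ends in $H$, and for all $i,i'\in H$ and
$k\in[r]$:
\begin{compactenum}
\item for nested programs, $\sigma_\theta(i,i',k)=D_\theta(i,i',k)$;
\item for word programs, $\sigma_\theta(i,i',k)>0$ iff $i<D_\theta(i',k)$.
\end{compactenum}
\end{claim}

\begin{proof}
We use induction on $\theta$. If some $\theta_j$ is inconsistent, a (pass) rule
leads to its bad run. So assume that all $\theta_j$ are consistent, and write
$D_j$ for their demands. By induction, a run that enters a child in a state of
$H$ and never leaves it is not bad.

Consider first a nested program. A run from $i\in H$ either uses a guard rule,
or calls some child $j$ in state $i$ and pushes $a=\chi(j,i)$. Suppose that the
child returns $k$ in state $i'$, and put $y=(i,i',k)$. This is possible iff
$D_j(y)\ge1$, and it is possible with a visit to $\star$ iff $D_j(y)=2$. The
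run survives only if the next input announces $a$. By the two conditions on
$\chi$, the only rule that it can then survive is the one given by $w_j(y)$.
If that is (repeat), the same child is called again, in the same state and
with the same color.

Suppose that $D_j(y)>w_j(y)$ for some $j$ and $y$. If $w_j(y)=0$, then (forbid)
gives a bad run. Otherwise $w_j(y)=1$ and $D_j(y)=2$, and repeating forever a
call that visits $\star$ gives a bad run.

Suppose now that $\theta$ is consistent. Then (forbid) is never reached, and a
return at a cell with $w_j(y)=2$ kills the run. A return at a cell with
$w_j(y)=1$ ends a call that did not visit $\star$, and (repeat) does not visit
$\star$ either. So there is no bad run. The root returns either by a guard
rule, or by (keep) after some repetitions of a call. In the latter case the run
visits $\star$ iff its last call does. The guard rules thus contribute $g$ to
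the summary, and child $j$ contributes $D_j$ on the cells where $w_j$ is
undefined. The maximum of these contributions is $D_\theta$.

Consider next a word program. The case $e=0$ is immediate, so let $e=1$. If
$D_1(y)>w_1(y)=b$, then $b<h$, and the child can return at $y$ when it is
called in state $b$. Rule (repeat) then visits $\star$ and calls it in state
$b$ again, which gives a bad run.

Suppose that $\theta$ is consistent. If the child is called in state $i$ and
returns at a cell $y$ where $w_1$ is defined, then $i<D_1(y)\le w_1(y)$. So
successive calls start in strictly increasing states. There are therefore
finitely many calls, and no bad run. If a run from $i$ returns by (keep) at
$y$, its last call starts in some state $i''$ with $i\le i''<D_1(y)$.
Conversely, if $i<D_1(y)$ and $w_1(y)$ is undefined, a single call followed by
(keep) returns at $y$. Together with the guard rules, this proves the second
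item.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Let $\tau$ be any
composition tree. If its root is not $\Start$, then (not root) gives an
accepting run. Otherwise the root can call its child in state $\star$, and
(descend) carries this state down through the instructions. If a second
$\Start$ is visited, a topmost one is entered in state $\star$ and can idle
there. If there is no second $\Start$ but infinitely many nodes are visited,
K\"onig's lemma gives an infinite descent, which is a bad run.

In the remaining case, the visited nodes are $\Start$ followed by an
instruction tree $\theta$. A run that enters $\theta$ in state $\star$ can only
descend, and it dies at a leaf. Since $\Start$ never returns, there are no
finite computations. On all other runs, $\Start$ behaves like the instruction
$(0;x_0)$ entered in an arbitrary state of $H$. By Claim~\ref{clm:compile},
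$\tau$ avoids $\U_{n,c}$ iff the tree with root $(0;x_0)$ and subtree $\theta$
is consistent. This means that $\theta$ is consistent and $D_\theta\le x_0$,
which by Observation~\ref{obs:demand} says that $\theta$ is a derivation of
$\Pi$. \qed

\section{Recursive-library-components upper bounds}

We now show that the lower bounds are tight. The point is to keep the
summaries out of the determinization step. They can be guessed and checked
locally, and only the pending calls, which involve $O(n)$ states, have to be
determinized.

\begin{theorem}\label{thm:upper}
Let $\Lib$ be a library with $d$ call states and $r$ return values, and let
$\A$ be an NWBA with $n\ge2$ states. The constants below are absolute.
\begin{compactenum}
\item If some composition tree avoids $\A$, then so does a composition with at
most $3^{n^2r}\cdot2^{O(n\log n)}$ elements.
\item If, in addition, $\A$ is a word automaton, then
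$(2n+1)^{nr}\cdot2^{O(n\log n)}$ elements suffice.
\item Realizability can be decided, and a composition found, in time
$2^{O(dn^2r)}$ times a polynomial in the input size.
\item If some composition with a bounded stack avoids $\A$, then so does one of
stack depth at most $3^{n^2r}\cdot2^{n+r}$.
\end{compactenum}
\end{theorem}

\head{Contracts}
A \emph{contract} is a map $Q\times Q\times[r]\to\{0,1,2\}$, intended as an
upper bound on a summary. The contract $\xin$ is $0$ on
$Q_0\times Q_f\times[r]$ and $2$ elsewhere.

For a component $C$ and contracts $x_1,\ldots,x_d$ we define a finite graph,
similar to the graph $G_C$ of \cite{LV11}. It has vertices $(s,q)$, where $s$
is not a call state, \emph{call vertices} $(j,q,p)$, and \emph{re-entry
vertices} $[k,q,p]$. Here $q\in Q$, $p\in P$, $j\in[d]$ and $k\in[r]$. A
\emph{step edge} represents a step of $C$, from a state that is neither a call
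nor a return state, together with a transition of $\A$ on the letter produced.
A step into $s_C^j$ uses a call transition, which pushes some $p$, and leads to
a vertex $(j,q',p)$. An edge out of $[k,q,p]$ is a step from $s_e^k$ and uses a
return transition that pops $p$. All other step edges use internal transitions.
A step edge is \emph{marked} if it enters $Q_f$. There is also a \emph{jump
edge} from $(j,q,p)$ to $[k,q',p]$ whenever $x_j(q,q',k)\ge1$, which is marked
if $x_j(q,q',k)=2$.

The \emph{value} of a set of paths is $0$ if it is empty, $2$ if some path has
a marked edge, and $1$ otherwise. From the graph we extract:
\begin{compactitem}
\item $\Out(q,q',k)$, the value of the paths from $(s_0,q)$ to $(s_R^k,q')$;
\item $\Down_j(q,q')$, the value of the paths from $(s_0,q)$ to the vertices
$(j,q',p)$ with $p\in P_f$;
\item $\Loop$, the set of $q$ such that a cycle with a marked edge is reachable
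from $(s_0,q)$.
\end{compactitem}
All three are monotone in $x_1,\ldots,x_d$ and computable in polynomial time.

An \emph{annotation} of $\tau$ assigns a contract $x_v$ to every node $v$. Let
$G_v$ be the graph of $\tau(v)$ and $x_{v1},\ldots,x_{vd}$, with data $\Out^v$,
$\Down^v_j$ and $\Loop^v$. On a branch $v_0=\epsilon$, $v_{i+1}=v_ij_i$, a
\emph{thread} is a finite or infinite sequence of states with $q_0\in Q_0$ and
$\Down^{v_i}_{j_i}(q_i,q_{i+1})\ge1$. It is \emph{accepting} if it ends in some
$q_m\in\Loop^{v_m}$, or if infinitely many of these values are $2$. The
annotation is \emph{valid} if $x_\epsilon\le\xin$, if $\Out^v\le x_v$ for all
$v$, and if no branch has an accepting thread.

\begin{claim}\label{clm:valid}
A tree $\tau$ avoids $\A$ iff it has a valid annotation.
\end{claim}

\begin{proof}
Consider first the annotation by the summaries $\sigma_{\tau_v}$. Replacing
each completed call made by $v$ with a jump edge turns a run into a path of
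$G_v$, and a call that enters $Q_f$ becomes a marked edge. Conversely, every
path expands into a run, with each marked edge expanded into a segment that
enters $Q_f$. In particular, $\Out^v=\sigma_{\tau_v}$.

Some finite computation is accepted iff $\sigma_\tau\not\le\xin$. Given an
accepting infinite run, cut it at its pending calls. These descend along a
branch and push final symbols, so the states at the cuts form a thread. If
there are infinitely many cuts, then infinitely many pieces enter $Q_f$.
Otherwise the last piece gives an infinite path, with infinitely many marked
edges, in a finite graph $G_v$, and so starts at a state in $\Loop^v$. In both
cases the thread is accepting. Conversely, an accepting thread expands into an
accepting run. Thus $\tau$ avoids $\A$ iff its summaries form a valid
annotation.

Now let $(x_v)$ be any valid annotation. From $\Out^v\le x_v$ we get
$\sigma_{\tau_v}\le x_v$ for all $v$, by induction on the length of a returning
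run. By monotonicity, the summaries then form a valid annotation too.
\end{proof}

For word automata few contracts are needed. We show this with ranks, in the
spirit of the progress measures of \cite{Kla91}.

\begin{claim}\label{clm:rank}
If $\A$ is a word automaton, there is a set of at most $(n+1)^n(2n+1)^{nr}$
contracts such that every tree that avoids $\A$ has a valid annotation with
values in this set.
\end{claim}

\begin{proof}
Let $\tau$ avoid $\A$, and let $p$ be the only hierarchical symbol. Take the
disjoint union, over all nodes $v$, of the graphs of $\tau(v)$ without jump
edges. Add unmarked edges from $(j,q,p)$ at $v$ to $(s_0,q)$ at $vj$, and from
$(s_R^k,q)$ at $vj$ to $[k,q,p]$ at $v$. Call a vertex reachable if it can be
reached from some $(s_0,q)$ at the root with $q\in Q_0$. Since $P=P_f=\{p\}$,
every path from such a vertex describes a run, and all its pending calls push
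a final symbol. Hence no path from a reachable vertex has infinitely many
marked edges.

The relation ``there is a path with a marked edge from $u$ to $u'$'' is
therefore well-founded on the reachable vertices. Its ordinal rank $\rho$ does
not increase along an edge, and it decreases along a marked edge. Give the
other vertices a rank $\infty$ above all ordinals. Let $\alpha_v(q)$ and
$\beta_v(q',k)$ be the ranks of $(s_0,q)$ and $(s_R^k,q')$ at $v$, and define
\[
x_v(q,q',k)=
\begin{cases}
2&\text{if }\alpha_v(q)=\infty\text{ or }\alpha_v(q)>\beta_v(q',k),\\
1&\text{if }\alpha_v(q)=\beta_v(q',k)\ne\infty,\\
0&\text{if }\alpha_v(q)<\beta_v(q',k).
\end{cases}
\]
A jump edge of $G_v$ that leaves a reachable vertex satisfies
\[\rho(j,q,p)\ge\alpha_{vj}(q)\ge\beta_{vj}(q',k)\ge\rho[k,q',p],\]
and the middle inequality is strict if the edge is marked. So ranks behave
along these jump edges as they do along step edges. This gives
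$\Out^v\le x_v$. It also excludes accepting threads, which would yield an
infinite descent of ordinals. For $q\in Q_0$ and $q'\in Q_f$ we have
$\alpha_\epsilon(q)<\infty=\beta_\epsilon(q',k)$, so $x_\epsilon\le\xin$. The
annotation is thus valid.

The contract $x_v$ is determined by the order of the values $\alpha_v(q)$,
including which of them are $\infty$, and by the position of each
$\beta_v(q',k)$ relative to those that are not. There are at most $(n+1)^n$
choices for the former, and at most $2n+1$ for each of the $nr$ positions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Describe a branch by its sequence of pairs
$(\Loop^{v_i},\Down^{v_i}_{j_i})$. A B\"uchi automaton with $2n+1$ states can
guess an accepting thread: it stores $q_i$ and the last value read, and moves
to an accepting sink if $q_i\in\Loop^{v_i}$. By (F2), the branches without an
accepting thread are recognized by a deterministic parity automaton $\D$ with
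$2^{O(n\log n)}$ states and $O(n)$ priorities.

Let $X$ be the set of all $3^{n^2r}$ contracts or, for the second item, the set
of Claim~\ref{clm:rank} together with $\xin$. Consider the following parity
game. At a position $(x,z)$, where $x\in X$ and $z$ is a state of $\D$, the
first player chooses $C\in\Lib$ and $x_1,\ldots,x_d\in X$ with $\Out\le x$, and
loses if there is no such choice. The second player chooses $j\in[d]$. The next
position is $(x_j,z')$, where $z'$ is the successor of $z$ on
$(\Loop,\Down_j)$. Play starts at $\xin$ and the initial state of $\D$, and the
first player wins if the run of $\D$ is accepting.

A tree with a valid annotation in $X$ gives the first player a winning
strategy. By Claims~\ref{clm:valid} and~\ref{clm:rank}, she therefore wins if
some tree avoids $\A$. If she wins, she has a positional winning strategy by
(F3). Take as elements the positions $(x,z)$ that are reachable under this
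strategy, with the components and successors that it chooses. The unfolding of
this composition has a valid annotation, so it avoids $\A$. It has at most
$|X|\cdot2^{O(n\log n)}$ elements, which proves the first two items.

The game has at most $|\Lib|\cdot2^{O(dn^2r)}$ vertices and $O(n)$ priorities.
After padding it to at least $2^n$ vertices, (F3) gives the third item.

For the last item, take a tree $\tau$ that avoids $\A$ and has the fewest
visited nodes. The \emph{type} of a node $v$ consists of the summary of
$\tau_v$, the set of states from which $\A$ accepts some infinite computation
of $\tau_v$, and the set of values that $\tau_v$ can return on some input.
There are at most $3^{n^2r}2^{n+r}$ types. Suppose that a visited node $v$ has
the same type as a proper ancestor $u$, and replace $\tau_u$ by $\tau_v$.

A run on the new tree uses the subtree at $u$ in returning segments and in at
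most one infinite segment. By the first two parts of the type, these segments
can be replaced so as to turn an accepting run on the new tree into one on
$\tau$. Hence the new tree avoids $\A$. By the third part, the visited nodes
outside the subtree are unchanged, while inside it there are fewer. This
contradicts minimality. So the visited nodes on a branch have distinct types.
\end{proof}

The bounds carry over to formulas. We count each occurrence of a proposition
as one symbol.

\begin{corollary}
For realizable NWTL formulas of length at most $m$, with $m$ sufficiently
large, and libraries of unrestricted size with $r$ return values, the smallest
realizing composition has $2^{r\cdot2^{\Theta(m)}}$ elements in the worst case.
The lower bound uses only the temporal operators next, always and eventually.
\end{corollary}

\begin{proof}
The negation of the formula has an NWBA with $2^{O(m)}$ states
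\cite{AABEIL08}, so the upper bound follows from Theorem~\ref{thm:upper}(1).

For the lower bound, take the library of Theorem~\ref{thm:lower}(3) with
$n=2^\ell+1$. Add input propositions, ignored by the components, for $\ell$
state bits, $\ell$ carry bits and a flag for $\star$. A formula $\psi$ of
length $O(\ell)$ says that the computation is infinite, that these
propositions spell the run of $\U_{n,1}$, and that the flag holds infinitely
often. Indeed, $\kw{inc}$ is addition of $1$ modulo $2^\ell$, which takes one
constraint of constant size per bit and per carry, and the other letters only
copy bits or test for $0$ or $\star$. Over this library $\U_{n,1}$ accepts no
finite computation, since $\Start$ never returns and a run that enters an
instruction in state $h$ can only idle. So a composition realizes $\neg\psi$
iff it avoids $\U_{n,1}$, and it then has at least $2^{r(2^\ell-1)}$ elements.
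\end{proof}

\section{Discussion}

The term $n^2r$ in the construction of \cite{LV11} belongs to the synthesis
problem itself. Almost every triple of two automaton states and a return value
can be made to hold an independent ternary digit, and this accounts for the
worst-case size and stack depth up to lower-order terms in the exponent. In
particular, no algorithm for the bounded-stack variant can promise a bound
below $3^{(n-2)^2r}$. There is room for a substantial improvement in size when
the specification makes no use of nesting, and we have determined it up to a
constant factor in the exponent.

Two gaps remain. The number of states needed by an alternating tree automaton
lies between $(\log_23-o(1))n^2r$ and $(2+o(1))n^2r$. The automaton of
\cite{LV11} spends two states on each ternary digit, and we do not know whether
several digits can share states on infinite trees. Also, our time bounds agree
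only up to a constant factor in the exponent, and only when the number $d$ of
call states is fixed. The size bounds do not depend on $d$, and it would be
interesting to know the exact dependence of the running time on it.

\begin{thebibliography}{99}\small

\bibitem{AIK84} A.~Adachi, S.~Iwata and T.~Kasai.
Some combinatorial game problems require $\Omega(n^k)$ time.
\emph{J. ACM} 31(2), 1984.

\bibitem{AABEIL08} R.~Alur, M.~Arenas, P.~Barcel\'o, K.~Etessami, N.~Immerman
and L.~Libkin. First-order and temporal logics for nested words.
\emph{Logical Methods in Computer Science} 4(4), 2008.

\bibitem{ABEGRY05} R.~Alur, M.~Benedikt, K.~Etessami, P.~Godefroid, T.~Reps and
M.~Yannakakis. Analysis of recursive state machines.
\emph{ACM TOPLAS} 27(4), 2005.

\bibitem{ALM03} R.~Alur, S.~La Torre and P.~Madhusudan.
Modular strategies for infinite games on recursive graphs. In \emph{CAV}, 2003.

\bibitem{AM09} R.~Alur and P.~Madhusudan.
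Adding nesting structure to words. \emph{J. ACM} 56(3), 2009.

\bibitem{BM26} A.~R. Balasubramanian and R.~Majumdar.
Pushdown reachability requires $N^2$ time on multitape Turing machines.
arXiv:2611.27814, 2026.

\bibitem{CJKLS17} C.~S. Calude, S.~Jain, B.~Khoussainov, W.~Li and F.~Stephan.
Deciding parity games in quasipolynomial time. In \emph{STOC}, 2017.

\bibitem{CKS81} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer.
Alternation. \emph{J. ACM} 28(1), 1981.

\bibitem{DL16} I.~De Crescenzo and S.~La Torre.
A general modular synthesis problem for pushdown systems.
In \emph{VMCAI}, 2016.

\bibitem{DLV14} I.~De Crescenzo, S.~La Torre and Y.~Velner.
Visibly pushdown modular games. In \emph{GandALF}, 2014. arXiv:1408.5969.

\bibitem{EJ91} E.~A. Emerson and C.~S. Jutla.
Tree automata, mu-calculus and determinacy. In \emph{FOCS}, 1991.

\bibitem{HS66} F.~C. Hennie and R.~E. Stearns.
Two-tape simulation of multitape Turing machines. \emph{J. ACM} 13(4), 1966.

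\bibitem{JL17} M.~Jurdzi\'nski and R.~Lazi\'c.
Succinct progress measures for solving parity games. In \emph{LICS}, 2017.

\bibitem{Kla91} N.~Klarlund.
Progress measures for complementation of $\omega$-automata with applications
to temporal logic. In \emph{FOCS}, 1991.

\bibitem{LV09} Y.~Lustig and M.~Y. Vardi.
Synthesis from component libraries. In \emph{FoSSaCS}, 2009.

\bibitem{LV11} Y.~Lustig and M.~Y. Vardi.
Synthesis from recursive-components libraries. In \emph{GandALF}, 2011.
arXiv:1106.1228.

\bibitem{Mar24} O.~Martynova.
Exact descriptional complexity of determinization of input-driven pushdown
automata. In \emph{CIAA}, 2024.

\bibitem{MS95} D.~E. Muller and P.~E. Schupp.
Simulating alternating tree automata by nondeterministic automata: new results
and new proofs of the theorems of Rabin, McNaughton and Safra.
\emph{Theoretical Computer Science} 141, 1995.

\bibitem{Pit07} N.~Piterman.
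From nondeterministic B\"uchi and Streett automata to deterministic parity
automata. \emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{SVW87} A.~P. Sistla, M.~Y. Vardi and P.~Wolper.
The complementation problem for B\"uchi automata with applications to temporal
logic. \emph{Theoretical Computer Science} 49, 1987.

\bibitem{Yan08} Q.~Yan.
Lower bounds for complementation of $\omega$-automata via the full automata
technique. \emph{Logical Methods in Computer Science} 4(1), 2008.

\end{thebibliography}
\end{document}
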